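# A Quadratic Communication Lower Bound for Estimating the Number of Canonical Coordinates

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Two sites observe jointly Gaussian vectors of dimensions $p\ge q$ and wish to count their canonical coordinates. Each canonical correlation is either zero or at least $\kappa$. The sites may use arbitrarily many snapshots and rounds of communication. We prove that counting up to $r\le q$ coordinates requires $\Omega(r^2/\kappa)$ bits, provided that $\kappa$ is below an absolute constant and $r$ is above one. We also give a protocol that uses $O(r\sqrt{pq}\log(2q/r)/\kappa^2)$ bits. For two arrays of $d$ sensors and fixed small $\kappa$, the count therefore costs $\Theta(d^2)$ bits, whereas deciding whether it is zero costs $O(d\log d)$. In this regime, one message of sign-quantized data is optimal for counting, up to a constant factor. As a consequence, counting the dominant eigenvalues of a sum of two bounded $n\times n$ covariance matrices held at different sites costs $\Theta(n^2)$ bits, even across a spectral gap of small constant width.

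**INDEX TERMS** Canonical coordinates, model order selection, distributed arrays, communication complexity.

## I. INTRODUCTION

Canonical correlation analysis (CCA) describes the linear dependence between two random vectors [1]. Its model order is the number of nonzero canonical correlations. Order selection is well understood when all data are available in one place, in fixed dimension [2] and in high dimension [3]. Seghouane and Shokouhi [4] proposed a consistent criterion based on the sum of squares of the smallest sample canonical correlations. They used it to count the sources common to two spatially separated arrays.

In that application the data are not in one place. Each array can learn its own covariance for free, but the cross-covariance has to be learned over a link. Distributed CCA algorithms save bandwidth by exchanging a few projections at a time [5]. Since the order is a single integer, one might expect it to be much cheaper to find than the cross-covariance matrix. We show that, for arrays of equal size and a fixed small correlation threshold, it is not.

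Earlier communication bounds concern other tasks. Detecting a correlation $\kappa$ between two scalars costs $\Theta(\kappa^{-2})$ bits [6]. For a vector against a scalar, the cost is of order $p/\kappa^2$ when only the vector site speaks [7].¹ The related vector-in-subspace problem [8], [9] was recently shown by Wang to cost $\Theta(\sqrt p)$ bits [10]. Lower bounds for estimating the whole covariance matrix appear in [11].

Quadratic lower bounds for matrix rank are known over the integers and over finite fields [12]–[14]. They provide no gap between zero and the nonzero singular values, and such a gap is what makes order selection statistically well posed. Lower bounds for trace estimation [15] apply to algorithms restricted to matrix-vector products. To our knowledge, no quadratic lower bound for general protocols was known in the presence of a constant gap.

Our proof starts from the cut-and-paste identity of [16]. The main new step moves one common source from one site's description of the data to the other's, and represents the move as a rank-one perturbation of pure Gaussian noise. Two further ideas have precedents. Adaptive removal of bad directions appears in [17]. Decompositions of low-entropy measures into concentrated pieces appear in [18], and ours uses the optimality conditions for mixture likelihoods [19]. The protocol is a quantized form of the noisy power method [20].

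Section II formulates the problem. Section III states the results and the propositions on which they rest. Section IV gives applications, and Section V concludes. Proofs are in the appendices.

¹ The same order is stated in [7] for interactive protocols. That statement is incompatible with Theorem 2 at $q=1$, where the scalar site speaks, as in Raz's protocol [8]. We do not use it.

## II. BACKGROUND

### A. CANONICAL COORDINATES AT TWO SITES

Let $x\in\mathbb R^p$ and $y\in\mathbb R^q$ be zero-mean and jointly Gaussian, with $p\ge q$ and invertible marginal covariances. The canonical correlations are the singular values of the coherence matrix
$$\mathbf C=\Sigma_{xx}^{-1/2}\Sigma_{xy}\Sigma_{yy}^{-1/2}.$$
We assume that they all lie in $\{0\}\cup[\kappa,1]$.

The first site holds $X\in\mathbb R^{n\times p}$ and the second holds $Y\in\mathbb R^{n\times q}$. The rows of $(X,Y)$ are independent snapshots. A protocol may choose any finite $n$, use shared randomness, and exchange bits in any number of rounds according to measurable rules. Its output is determined by the transcript and the shared randomness. Its cost is the worst-case total number of bits.

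Let $\mathcal B(p,q,r,\kappa)$ be the least cost of a protocol that outputs $\min(\operatorname{rank}\mathbf C,r)$ with probability at least $2/3$ under every such law. The case $r=1$ is detection, and $r=q$ is unrestricted order estimation. By repetition, any other constant error below $1/2$ changes the cost by a constant factor.

### B. NOTATION AND GAUSSIAN INEQUALITIES

We write $\lesssim$ for inequality up to an absolute constant. The Euclidean or Frobenius norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and $\|A\|_4^4=\operatorname{tr}(A^\top A)^2$. The orthogonal projector onto $E$ is $P_E$. Total variation distance is $\mathrm{TV}$.

The standard Gaussian measure is $\gamma$. Densities are relative to $\gamma$ unless stated otherwise, and the *score* of a density $f$ is $\nabla\log f$. We write $\mathrm{KL}(\nu)$ for the relative entropy of $\nu$ from $\gamma$, and $\mathrm{KL}(Z\mid\omega)$ for that of a conditional law. A *fresh* array is standard Gaussian and independent of all earlier variables.

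Let $T_sf(x)=\mathbb Ef(sx+\sqrt{1-s^2}Z)$, with $Z$ fresh. We use the following standard facts [21], [22].

**(G1)** For $0<s<1$ and a density $f$,
$$\|T_{\sqrt s}f\|_{L^2}\le\|f\|_{L^{1+s}},\qquad \mathrm{KL}(T_sf)\le s^2\,\mathrm{KL}(f),\qquad \nabla^2\log T_sf\succeq-\frac{s^2}{1-s^2}I.$$

**(G2)** Let $X$ have density $f$ and let $Z$ be fresh. Put $X'=sX+\sigma Z$ and $Z^*=\sigma X-sZ$, where $s^2+\sigma^2=1$. Then $\nabla\log T_sf(X')=(s/\sigma)\,\mathbb E[Z^*\mid X']$.

**(G3)** If $\int e^{\langle\theta,z\rangle}d\nu\le e^{\Delta+b|\theta|^2}$ for all $\theta$, then every law $\nu'$ satisfies $|\int z\,d\nu'|^2\le4b\,(\mathrm{KL}(\nu'\|\nu)+\Delta)$.

**(G4)** The singular values of a standard Gaussian $N\times k$ matrix, $N\ge k$, lie within $\sqrt k+t$ of $\sqrt N$, except with probability $2e^{-t^2/2}$.

**(G5)** For $u$ uniform on the unit sphere of $\mathbb R^N$ and $0\le2t|z|^2<N$, we have $\mathbb Ee^{t\langle u,z\rangle^2}\le(1-2t|z|^2/N)^{-1/2}$.

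## III. MAIN RESULTS

**Theorem 1:** *There are absolute constants $c,\kappa_0,r_0>0$ such that, for $r_0\le r\le q\le p$ and $0<\kappa\le\kappa_0$,*
$$\mathcal B(p,q,r,\kappa)\ge c\,r^2/\kappa .$$
*This holds even if both marginal covariances are known to be the identity.*

**Theorem 2:** *For $1\le r\le q\le p$ and $0<\kappa\le1$,*
$$\mathcal B(p,q,r,\kappa)\lesssim r\sqrt{pq}\,\log(2q/r)/\kappa^2 .$$
*For $r=q$, one message of signs suffices, followed by the announcement of the answer.*

**Corollary 1:** *For fixed $\kappa\le\kappa_0$ and $d\to\infty$,*
$$\mathcal B(d,d,d,\kappa)=\Theta(d^2),\qquad \mathcal B(d,d,1,\kappa)=O(d\log d).$$

Theorem 2 is proved in Appendix F. The rest of this section develops Theorem 1.

Appending independent coordinates reduces Theorem 1 to the case $p=q=r=d$. Put $a=\lfloor d/10\rfloor$, $R=2a+1$ and $D=Kd$, where $K$ is a large absolute integer. Fix $0<\rho\le1/20$. For $i,j\in\{a,a+1\}$, define *model $(i,j)$* by
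$$\begin{aligned}
A&=(W_1,\;W_2U,\;A'),& X&=(\rho A+\sqrt{1-\rho^2}\,N)G,\\
B&=(W_2,\;W_1U',\;B'),& Y&=(\rho B+\sqrt{1-\rho^2}\,N')H.
\end{aligned}\tag{1}$$
Here $W_1,W_2$ are fresh $n\times D$ arrays. The fresh arrays $A',B'$ complete $A,B$ to $2D$ columns, and $N,N'$ are fresh. The matrices $U,U',G,H$ are independent and uniformly distributed with orthonormal columns. Their sizes are $D\times i$, $D\times j$, $2D\times d$ and $2D\times d$, respectively.

Fix a deterministic $m$-bit protocol with transcript $\tau$. Put $\Gamma_1=W_1W_1^\top$ and $\Gamma_2=W_2W_2^\top$. Let $\Pi_{i,j}$ be the law of $(\tau,\Gamma_1,\Gamma_2)$ in model $(i,j)$.

**Proposition 1:** *Given $U,U',G,H$, the snapshots in (1) are independent and Gaussian with identity marginals. For large $d$, with probability at least $0.99$, the coherence matrix has rank $i+j$ and its nonzero singular values are at least $\rho^2/(128K)$. Moreover,*
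$$\mathrm{TV}(\Pi_{a,a},\Pi_{a+1,a+1})^2\le2\,\mathrm{TV}(\Pi_{a+1,a},\Pi_{a,a+1}).\tag{2}$$

The proof is in Appendix A. The left side of (2) compares two different ranks. The right side compares two descriptions of the same rank, which differ in whether one common source belongs to $W_1$ or to $W_2$. We will show that this source can be moved without being noticed.

The first tool allows the moved source to avoid a prescribed set of directions. It is proved in Appendix B.

**Proposition 2:** *Let $F\subset\mathbb R^M$ have dimension $k\le\ell_*/2$, where $\ell_*=\min(\ell,M-\ell-1)$. Let $E^+$ be a uniform subspace of dimension $\ell+1$, and let $u$ be a uniform unit vector in $E^+\cap F^\perp$. Then the law of $E^+\cap u^\perp$ is within $O(\sqrt{k/\ell_*})$ in total variation of the uniform law on $\ell$-dimensional subspaces.*

The second tool finds the directions to avoid. Disclosing them changes the conditional law and can create new ones, so the construction has several stages. It is given in Appendix C.

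**Proposition 3:** *Let $0<\varepsilon<1$ and $R\ge\max(16,1/\varepsilon)$. Suppose that $\Theta_0\in\mathbb R^{n\times R}$ and $\omega_0$ satisfy $\mathbb E\,\mathrm{KL}(\Theta_0\mid\omega_0)\le\varepsilon R^2$. There are a number $\varrho\in[2^{-1/2},1]$ depending only on $R$, an array $\Theta$, a discrete label $J$, and a subspace $F\subset\mathbb R^R$ determined by $J$, with the following properties.*

*Given $(\omega_0,\Theta_0)$, the array $\Theta$ has the law of $\varrho\Theta_0+\sqrt{1-\varrho^2}Z$, with $Z$ fresh. Given $\omega=(\omega_0,J)$, it has a smooth positive density. Its score $g$ is square integrable, and*
$$\mathbb E\,\mathrm{KL}(\Theta\mid\omega)\lesssim\varepsilon R^2,\qquad \mathbb E\dim F\lesssim\varepsilon R,\qquad \mathbb E\|gP_{F^\perp}\|_4\lesssim(\varepsilon R^3)^{1/4}.\tag{3}$$

The third tool shows that a random column of such an array can be hidden in Gaussian noise. It is proved in Appendix D.

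**Proposition 4:** *For each $\eta>0$ there is $\varepsilon>0$ such that the following holds for all large $R$, uniformly in $n$. Let $\mathcal U\subset\mathbb R^R$ have dimension at least $R/4$. Let $V'\in\mathbb R^{n\times R}$ have a smooth positive density with integrable score $\psi$, and suppose that*
$$\mathrm{KL}(V')\le\varepsilon R^2,\qquad \mathbb E\|\psi P_{\mathcal U}\|_4\le(\varepsilon R^3)^{1/4}.$$
*Let $u\in\mathcal U$ and $e\in\mathbb R^L$, $L\ge R$, be uniform unit vectors, independent of each other and of $V'$. Put $\phi=(-\alpha u,\beta e)\in\mathbb R^{R+L}$, where $0<\alpha^2+\beta^2\le1/20$. With $\Xi$ fresh, the array*
$$\bar Z=V'u\,\phi^\top+\Xi\,(I-\phi\phi^\top)^{1/2}\tag{4}$$
*is within $\eta$ in total variation of a standard Gaussian array.*

Together these tools bound the right side of (2).

**Proposition 5:** *There are absolute constants $K$ and $c_1>0$ such that, for large $d$, the condition $\rho^2m\le c_1R^2$ implies*
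$$\mathrm{TV}(\Pi_{a+1,a},\Pi_{a,a+1})\le0.04.$$

Appendix E proves Proposition 5 and deduces Theorem 1.

## IV. APPLICATIONS

### A. COUNTING COMMON SOURCES

Model (1) has the form of the two-array model in [4], with unstructured steering matrices. Each array receives $2D$ uncorrelated sources in white noise. Of these, $i+j$ are common and the rest are local interferers.

Theorem 1 therefore limits every networked implementation of every order selection criterion for uncalibrated arrays. It also applies to circular complex data, since two real snapshots form one complex snapshot with the same coherence matrix. It does not cover arrays whose steering vectors are restricted to a known manifold.

### B. COUNTING DOMINANT EIGENVALUES

The same bound applies to order selection in principal component analysis when the samples are divided between two sites.

**Corollary 2:** *Two sites hold positive semidefinite $n\times n$ matrices $M_1,M_2$ of norm at most $2$. Suppose that $M_1+M_2$ has no eigenvalue in $(1+\kappa_0/4,\,1+3\kappa_0/4)$. Counting the eigenvalues above this interval, with error probability at most $1/3$, has randomized communication complexity $\Theta(n^2)$.*

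The proof is in Appendix G. By the usual simulation, a streaming algorithm that solves this problem in $t$ passes over additive updates to the matrix needs $\Omega(n^2/t)$ bits of memory.

## V. CONCLUSION

For two arrays of $d$ sensors and a fixed small correlation threshold, estimating the number of canonical coordinates costs $\Theta(d^2)$ bits. This is also the number of bits needed to describe the coherence matrix to constant accuracy in operator norm. Unlimited snapshots, interaction and a spectral gap do not reduce this order.

Our bounds do not match in every parameter. The dependence on the threshold lies between $1/\kappa$ and $1/\kappa^2$, and a gap remains when $r\ll q$ or $q\ll p$. The constant $\kappa_0$ is small, and we prove no lower bound for thresholds above it.

## APPENDIX A
## PROOF OF PROPOSITION 1: THE FOUR MODELS

*Proof:* Given $U,U'$, the cross-covariance of the rows of $A$ and $B$ is a partial isometry of rank $i+j$. By rotation invariance, $\mathbf C$ is distributed as $\rho^2G_1^\top H_1$, where $G_1,H_1$ consist of the first $i+j\le d/4$ rows of $G,H$.

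Write $G=Z(Z^\top Z)^{-1/2}$ with $Z$ Gaussian. By (G4), with probability tending to one,
$$\sigma_{\min}(G_1)\ge\frac{\sqrt d/4}{2\sqrt{2D}}=(128K)^{-1/2}.$$
The same holds for $H_1$. This proves the first assertions.

Given $(W_1,W_2)$, the arrays $X$ and $Y$ are independent. Their conditional laws are invariant under right rotations of $W_1$ and $W_2$, so they depend on these arrays only through $\Gamma=(\Gamma_1,\Gamma_2)$. The conditional law of $X$ does not involve $j$, and that of $Y$ does not involve $i$.

The inputs that produce a given transcript form a product set. Hence $\Pi_{i,j}$ has a density $f_i(\tau,\Gamma)g_j(\tau,\Gamma)$ relative to the product of counting measure and the law of $\Gamma$. The two pairs in (2) therefore have the same Hellinger affinity,
$$\mathcal A=\sum_\tau\mathbb E\sqrt{f_af_{a+1}g_ag_{a+1}}.$$
For each pair, $1-\mathcal A\le\mathrm{TV}\le\sqrt{1-\mathcal A^2}$. This gives (2). ∎

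## APPENDIX B
## PROOF OF PROPOSITION 2: DELETING ONE DIRECTION

*Proof:* Both laws are invariant under the orthogonal maps that fix $F$ pointwise. The orbit of a subspace $E$ of given dimension is determined by the compression of $P_E$ to $F$. It thus suffices to compare these compressions. Since $u\perp F$, the subspaces $E^+\cap u^\perp$ and $E^+$ have the same compression.

For a uniform $\ell$-dimensional subspace, the compression has the law of
$$(S_1+S_2)^{-1/2}S_1(S_1+S_2)^{-1/2},$$
where $S_1,S_2$ are independent $k\times k$ Wishart matrices with $\ell$ and $M-\ell$ degrees of freedom [23]. Replacing $\ell$ by $\ell+1$ changes each number of degrees of freedom by one.

In the Bartlett decompositions [23], this changes only $2k$ independent chi-squared variables, each with at least $\ell_*/2$ degrees of freedom. Since $\mathrm{KL}(\chi^2_\nu\|\chi^2_{\nu\pm1})\lesssim1/\nu$, Pinsker's inequality completes the proof. ∎

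## APPENDIX C
## PROOF OF PROPOSITION 3: CONFINING THE SCORE

*Proof:* Let $I=\lfloor\frac14\log_2R\rfloor$. For $0\le i\le I$, put $\sigma_i^2=2^{-i-2}=1-s_i^2$ and
$$\Theta_{i+1}=s_i\Theta_i+\sigma_iZ_i,\qquad Z_i^*=\sigma_i\Theta_i-s_iZ_i,$$
with $Z_i$ fresh. Take $\Theta=\Theta_{I+1}$ and $\varrho=\prod_is_i$. Then $\varrho^2\ge1-\sum_i\sigma_i^2\ge1/2$.

For $1\le i\le I$ we construct a label $J_i$ from $(\Theta_i,\omega_{i-1})$, and set $\omega_i=(\omega_{i-1},J_i)$. Let $g_i$ be the score of $\Theta_i$ given $\omega_{i-1}$. Define
$$\xi_1=g_1,\qquad \xi_{i+1}=g_{i+1}-s_i\,\mathbb E[g_i\mid\Theta_{i+1},\omega_i],\qquad e_i=\mathbb E|\xi_i|^2.\tag{5}$$
By (G2), (G3) and the chain rule for relative entropy, $e_1\le6\varepsilon R^2$.

*The labels.* Start with $F_0=\{0\}$. At stage $i$, put $h_i=K_02^iR$, where $K_0$ is a large absolute constant, and initialize $F=F_{i-1}$. While $\|\xi_iP_{F^\perp}\|^2>h_i$, choose a vector $z$ with $|\xi_iz|^2\ge h_i/4$ from a fixed $1/2$-net of the unit sphere of $F^\perp$, and add it to $F$. Such a net can be taken to have at most $5^R$ points.

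Let $J_i$ list the choices, and let $F_i$ be the resulting subspace. The chosen vectors are orthonormal, so there are at most $4|\xi_i|^2/h_i$ of them. Writing $\mathsf H_i$ for the Shannon entropy of $J_i$ given $\omega_{i-1}$, we obtain
$$\mathsf H_i\lesssim Re_i/h_i+1,\qquad \mathbb E\|\xi_iP_{F_i^\perp}\|_4\le(h_ie_i)^{1/4}.\tag{6}$$

*The effect of disclosing a label.* Condition on $(\Theta_{i+1},\omega_{i-1})$. The Lebesgue density $\pi$ of $Z_i^*$ satisfies
$$\nabla\log\pi=\sigma_ig_i-Z_i^*,\qquad \nabla^2\log\pi\succeq-\Big(1+\frac{\sigma_i^2}{\sigma_{i-1}^2}\Big)\mathrm{Id}\succeq-2\,\mathrm{Id},$$
by (G1). Hence $\pi(z+\theta)\ge\pi(z)\exp(\langle\theta,\nabla\log\pi(z)\rangle-|\theta|^2)$. Integrating over $z$ gives
$$\mathbb E\exp\langle\theta,Z_i^*-\sigma_ig_i\rangle\le e^{|\theta|^2}\quad\text{for all }\theta.$$
By (G2),
$$\xi_{i+1}=(s_i/\sigma_i)\,\mathbb E[Z_i^*-\sigma_ig_i\mid\Theta_{i+1},\omega_i].$$
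Further conditioning on $J_i$ has average relative entropy at most $\mathsf H_i$. Thus (G3) and (6) give
$$e_{i+1}\le4\mathsf H_i/\sigma_i^2\le e_i/8+O(2^i)$$
when $K_0$ is large. Since $16^I\le R\le\varepsilon R^2$, it follows that $e_i\lesssim8^{-i}\varepsilon R^2$ for $i\le I+1$.

*Conclusion.* Take $J=(J_1,\dots,J_I)$, $F=F_I$ and $g=g_{I+1}$. The first two bounds in (3) follow from
$$\mathbb E\,\mathrm{KL}(\Theta\mid\omega)\le\varepsilon R^2+\sum_i\mathsf H_i,\qquad \mathbb E\dim F\le\sum_i4e_i/h_i.$$
The subspaces $F_i$ increase, and $F_i$ is determined by $\omega_i$. Jensen's inequality in (5), together with (6), therefore gives
$$\mathbb E\|gP_{F^\perp}\|_4\le\sum_{i\le I}(h_ie_i)^{1/4}+e_{I+1}^{1/2}\lesssim(\varepsilon R^3)^{1/4}.$$
Here we used $h_ie_i\lesssim4^{-i}\varepsilon R^3$ and $e_{I+1}\lesssim\varepsilon R^{5/4}$. ∎

## APPENDIX D
## PROOF OF PROPOSITION 4: HIDING ONE COLUMN

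*Proof:* Inner products of functions are taken in $L^2(\gamma)$.

*Step 1: Noise stability.* Suppose that $M\ge1$, $0\le f\le e^M$, and $\int fe^{\langle\theta,x\rangle}d\gamma\le e^{3|\theta|^2}$ for all $\theta$. We claim that
$$\langle f,T_sf\rangle\le e^{192s^2M},\qquad 0\le s\le1/20.\tag{7}$$

We may assume $f\ne0$. Write $\int f\,d\gamma=e^{-\Delta}$, so that $\Delta\ge0$. Put $M'=M+\Delta$ and $g=e^\Delta T_{1/2}f$. Draw $x$ with density $g$, and let $v=\nabla\log g(x)$. By (G1),
$$M'\ge\log g(x+3v)\ge\log g(x)+\tfrac32|v|^2.\tag{8}$$
By (G2), $v$ is a conditional expectation of $x_0/2-z/(2\sqrt3)$, where $x_0$ has density $e^\Delta f$ and $z$ is fresh. Consequently $w=v+\xi$, with $\xi$ fresh, satisfies
$$\mathbb Ee^{\langle\theta,w\rangle}\le e^{\Delta+3|\theta|^2/2}.$$

For $0<s\le1/5$, let $x'=\sqrt s\,x+\sqrt{1-s}\,z'$, with $z'$ fresh. Its density is $h=T_{\sqrt s}g$. Let $g_w,h_w$ be the densities of $x,x'$ given $w$. The function $\Phi(s)=\int h^2d\gamma\ge1$ satisfies
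$$\Phi'(s)=\int|T_{\sqrt s}\nabla g|^2d\gamma=\int h^2\,\big|\mathbb E[w\mid x']\big|^2d\gamma .$$
The law of $w$ given $x'$ has relative entropy at most $\log\mathbb E_w(h_w/h)^2$ from the law of $w$. Apply (G3), and then Jensen's inequality for the probability density $h^2/\Phi$. This yields
$$(\log\Phi)'\le6\Delta+6\log\mathbb E_w\|h_w\|_{L^2}^2.\tag{9}$$

Put $t=2s/(1+s)\le1/3$. Hypercontractivity and Jensen's inequality give $\mathbb E_w\|h_w\|_{L^2}^2\le\mathbb E\,g_w(x)^t$, where the last expectation is over the joint law of $(x,w)$. If $\pi$ is the density of $w$, Bayes' rule gives
$$g_w(x)=g(x)\,e^{|v|^2/2+\langle v,\xi\rangle}/\pi(w).$$
We have $\mathbb E\,\pi(w)^{-2t}\le1$. By (8), also $\mathbb Ee^{2t|v|^2}\le e^{2tM'}\int g^{1-2t}d\gamma\le e^{2tM'}$. The Cauchy–Schwarz inequality now yields
$$\mathbb E\,g_w(x)^t\le e^{tM'}\big(\mathbb Ee^{(t+2t^2)|v|^2}\big)^{1/2}\le e^{4sM'}.$$
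Integrating (9) gives
$$\log\Phi(s)\le6s\Delta+12s^2M'\le2\Delta+12s^2M.$$
Since $\langle f,T_{s/4}f\rangle=e^{-2\Delta}\Phi(s)$, this proves (7).

We also need a shifted form. Let $0\le f,f'\le e^M$ have Laplace transforms at most $e^{2|\theta|^2}$. Let $f_b,f'_{b'}$ be the densities of the corresponding measures translated by $b,b'$, where $|b|^2,|b'|^2\le M$. A Gaussian change of mean gives
$$\langle f_b,T_sf'_{b'}\rangle=e^{s\langle b,b'\rangle}\big\langle f(\cdot+sb'),\,T_s[f'(\cdot+sb)]\big\rangle .$$
For every $z$, the function $e^{-4|z|^2}f(\cdot+z)$ satisfies the hypotheses of (7). The Cauchy–Schwarz inequality in the Hermite expansion therefore gives
$$\langle f_b,T_sf'_{b'}\rangle\le\exp\big(s\langle b,b'\rangle+200s^2M\big),\qquad |s|\le1/20.\tag{10}$$

*Step 2: A decomposition.* Let $\nu$ be the law of $V'$. Choose a probability measure $\varpi$ that maximizes $\int\log\zeta\,d\nu$, where
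$$\zeta(x)=\int e^{-|x-\mu|^2/8}\,\varpi(d\mu).$$
A maximizer exists. Indeed, the objective is upper semicontinuous on the vaguely compact set of subprobability measures, it is finite at $\delta_0$, and it increases under normalization.

Perturbing $\varpi$ toward a point mass shows that
$$\int e^{-|x-\mu|^2/8}\zeta(x)^{-1}\nu(dx)\le1\quad\text{for all }\mu.$$
Integration against $\varpi$ shows that equality holds $\varpi$-almost everywhere. Give $(V',\mu)$ the joint law $e^{-|x-\mu|^2/8}\zeta(x)^{-1}\nu(dx)\varpi(d\mu)$. Applying the last inequality at $\mu+4\theta$ gives
$$\mathbb E[e^{\langle\theta,V'-\mu\rangle}\mid\mu]\le e^{2|\theta|^2}.\tag{11}$$
In particular, $\mathbb E[V'\mid\mu]=\mu$.

Comparing $\varpi$ with $\delta_0$ bounds the mutual information of $V'$ and $\mu$ by
$$\tfrac18\big(\mathbb E|V'|^2-\mathbb E|V'-\mu|^2\big)=\tfrac18\mathbb E|\mu|^2.$$
Since $\mathrm{KL}(V'\mid\mu)=\mathrm{KL}(V'-\mu\mid\mu)+|\mu|^2/2$, we conclude that
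$$\mathbb E\,\mathrm{KL}(V'-\mu\mid\mu)+\tfrac38\mathbb E|\mu|^2\le\mathrm{KL}(\nu)\le\varepsilon R^2.\tag{12}$$

Let $\bar\mu(x)=\mathbb E[\mu\mid V'=x]$. Given $\mu$, the gradient of the logarithm of the Lebesgue density of $V'$ is $-x+\psi(x)+(\mu-\bar\mu(x))/4$. It is integrable and so has mean zero. Thus
$$\tfrac34\mu=\mathbb E[\psi\mid\mu]-\tfrac14\mathbb E[\bar\mu\mid\mu].$$
Jensen's inequality gives
$$\mathbb E\|\mu P_{\mathcal U}\|_4\le2\,\mathbb E\|\psi P_{\mathcal U}\|_4\le2(\varepsilon R^3)^{1/4}.\tag{13}$$

*Step 3: A second moment.* Fix a small $\delta>0$ and put $M=\delta R$. Given $(\mu,u)$, let $f^u$ be the density of $(V'-\mu)u$. Relative entropy from $\gamma$ is superadditive over orthogonal columns, so
$$\mathbb E_u\mathrm{KL}(f^u)\le(4/R)\,\mathrm{KL}(V'-\mu\mid\mu).$$
Also $\mathbb E_u|\mu u|^2\le4|\mu|^2/R$ and $\mathbb E_u|P_{\mathcal U}\mu^\top\mu u|^2\le4\|\mu P_{\mathcal U}\|_4^4/R$.

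Take $\varepsilon$ small in terms of $\delta$. By (12), (13) and Markov's inequality, with probability at least $1-\delta$,
$$|\mu u|^2\le M,\qquad |P_{\mathcal U}\mu^\top\mu u|^2\le\delta R^2,\qquad \mathrm{KL}(f^u)\le\delta M.\tag{14}$$
Discard the pairs $(\mu,u)$ that violate (14). For the others, replace $f^u$ by $f^u\mathbf 1\{f^u\le e^M\}$. This removes mass at most $(\delta M+1)/M\le2\delta$ for large $R$, and it preserves the Laplace bound inherited from (11).

For fixed $\mu$, let $\mathcal L$ be the density of the retained part of the law of $\bar Z$. Given $(u,e)$, that part has density $(T_{|\phi|}f^u_b)(\bar Z\phi/|\phi|)$, where $b=\mu u$. Take an independent copy $(u',e')$, and put $b'=\mu u'$ and $s=\langle\phi,\phi'\rangle$. By (10),
$$\int\mathcal L^2d\gamma\le\mathbb E\Big[\mathbf 1_{\{u'\text{ retained}\}}\exp\Big(\frac{\langle b,b'\rangle^2}{\sqrt\delta R}+201\sqrt\delta\,Rs^2\Big)\Big].$$
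Here $\langle b,b'\rangle=\langle u,P_{\mathcal U}\mu^\top\mu u'\rangle$ and $s^2\le\langle u,u'\rangle^2+\langle e,e'\rangle^2$. By (14), (G5) and Cauchy–Schwarz, the right side is at most $1+O(\sqrt\delta)$.

If $\ell_\mu$ is the discarded mass, then $\|\mathcal L-1\|_{L^2}^2\le O(\sqrt\delta)+2\ell_\mu$. Since $\mathbb E\ell_\mu\le3\delta$, averaging over $\mu$ gives $\mathrm{TV}(\bar Z,\gamma)\lesssim\delta^{1/4}$. Choose $\delta$ in terms of $\eta$. ∎

## APPENDIX E
## PROOFS OF PROPOSITION 5 AND THEOREM 1: MOVING ONE SOURCE

*Proof of Proposition 5:* Both models have $i+j=R$. Below, each symbol $\mathcal W_k$ denotes a new matrix $ZZ^\top$ with $Z$ a fresh $n\times k$ array.

*Step 1: A common representation.* Rotate the columns of $A$ and $B$ so that the common sources come first, and absorb the rotations into $G,H,N,N'$. We may then take $A=(S,A_0)$ and $B=(S,B_0)$, where $S\in\mathbb R^{n\times R}$, $A_0$ and $B_0$ are independent standard Gaussian arrays. In this representation,
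$$\Gamma_1=SP_QS^\top+A_0P_{E_1}A_0^\top,\qquad \Gamma_2=SP_{Q^\perp}S^\top+B_0P_{E_2}B_0^\top .$$
The subspaces $Q\subset\mathbb R^R$ and $E_1,E_2\subset\mathbb R^{2D-R}$ are uniform, of dimensions $j$, $D-j$ and $D-i$. They are independent of each other and of all variables that determine $X,Y$.

The array $X$ depends on $A_0$ only through $A_0P_{\mathcal G}$, where $\mathcal G$ is the $d$-dimensional column space of the last $2D-R$ rows of $G$. Let $E^+$ be uniform of dimension $D-a$. It is the orthogonal sum of $E'=P_{E^+}\mathcal G$ and $E^+\cap\mathcal G^\perp$. The latter has dimension $L=D-a-d$ and is orthogonal to $E'+\mathcal G$. Thus
$$A_0P_{E^+}A_0^\top=\Lambda_1+\mathcal W_L,\qquad \Lambda_1=A_0P_{E'}A_0^\top,$$
with $\mathcal W_L$ independent of $(X,Y,S,\Lambda_1)$.

By Proposition 2, a uniform subspace of dimension $D-a-1$ can be replaced by $E^+$ with one direction of $E^+\cap\mathcal G^\perp$ deleted. This costs $O(K^{-1/2})$ in total variation and replaces $\mathcal W_L$ by $\mathcal W_{L-1}$. Treat $B_0$ in the same way, obtaining $\Lambda_2$.

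Fix $K$ so that $L\ge R$ and the total error is at most $0.01$. It remains to compare the laws of $(\tau,\Gamma_1,\Gamma_2)$ under
$$\Gamma_1=\Lambda_1+SP_{Q^+}S^\top+\mathcal W_{L-1},\qquad \Gamma_2=\Lambda_2+SP_{(Q^+)^\perp}S^\top+\mathcal W_L,\tag{15}$$
and under
$$\Gamma_1=\Lambda_1+SP_QS^\top+\mathcal W_L,\qquad \Gamma_2=\Lambda_2+SP_{Q^\perp}S^\top+\mathcal W_{L-1}.\tag{16}$$
Here $Q^+$ and $Q$ are uniform of dimensions $a+1$ and $a$. The joint law of $S$ and $\omega_0=(\tau,\Lambda_1,\Lambda_2)$ is the same in both cases.

*Step 2: Regenerating the common sources.* The data depend on $S$ only through two noisy copies,
$$S_x=\rho S+\sqrt{1-\rho^2}N_x,\qquad S_y=\rho S+\sqrt{1-\rho^2}N_y.$$
Put $\bar S=(S_x+S_y)/\sqrt{2+2\rho^2}$, which is standard Gaussian. Given $(\bar S,\omega_0)$, the array $S$ is distributed as $\lambda_*\bar S$ plus independent Gaussian noise of variance $1-\lambda_*^2$, where $\lambda_*^2=2\rho^2/(1+\rho^2)$. Since $\bar S$ is independent of $(\Lambda_1,\Lambda_2)$, we have $\mathbb E\,\mathrm{KL}(\bar S\mid\omega_0)\le m$.

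Set $\lambda=1/10$ and $\theta=\lambda_*/(\lambda\varrho)\le20\rho$, with $\varrho$ from Proposition 3. Let $\Theta_0=\theta\bar S+\sqrt{1-\theta^2}Z_0$, with $Z_0$ fresh. By (G1),
$$\mathbb E\,\mathrm{KL}(\Theta_0\mid\omega_0)\le400\rho^2m\le\varepsilon R^2,\qquad \varepsilon=400c_1.$$
Apply Proposition 3 to obtain $\Theta,\omega,F,g$. The correlations multiply to $\theta\varrho\lambda=\lambda_*$. We may therefore generate $S$ as $\lambda\Theta$ plus fresh noise of variance $1-\lambda^2$, without changing the law of $(\omega_0,S)$.

*Step 3: The exchange.* With $Z_1$ fresh, put
$$V=(\Theta+Z_1)/\sqrt2,\qquad V'=(\Theta-Z_1)/\sqrt2.$$
Draw $Q^+$ independently. For an array $\bar Z=(Z,Z')$ with $R+L$ columns, define $\tilde S=\sqrt2\lambda V+\sqrt{1-2\lambda^2}\,Z$ and
$$\Gamma_1=\Lambda_1+\tilde SP_{Q^+}\tilde S^\top+\mathcal W_{L-1},\qquad \Gamma_2=\Lambda_2+\tilde SP_{(Q^+)^\perp}\tilde S^\top+Z'Z'^\top.\tag{17}$$
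If $\bar Z$ is fresh, then (17) has the law (15), jointly with $\tau$.

Now take $\bar Z$ from (4) instead, with
$$\mathcal U=Q^+\cap F^\perp,\qquad \alpha=\frac{\sqrt2\lambda}{\sqrt{1-2\lambda^2}},\qquad \beta=\sqrt2\lambda .$$
Then $\alpha^2+\beta^2<1/20$. We count the event $\dim F>a/2$ as an error, so that otherwise $\dim\mathcal U\ge R/4$.

Given $(\omega,\Theta,Q^+,u,e)$, the arrays $Z_1$ and $\Xi$ are still independent and standard Gaussian. The conditional law of $(\tilde S,Z')$ is thus a Gaussian channel applied to $\Theta$. We can identify this channel by computing covariances for a standard Gaussian input.

For such an input, $(\tilde S,Z')$ is standard Gaussian, and the row cross-covariances are
$$\operatorname{Cov}(\tilde S,\Theta)=\lambda(I-uu^\top),\qquad \operatorname{Cov}(Z',\Theta)=\lambda\,eu^\top .$$
It follows that
$$S=\tilde S(I-uu^\top)+Z'e\,u^\top$$
is $\lambda\Theta$ plus fresh noise of variance $1-\lambda^2$. It also follows that $\tilde Su$ and the $L-1$ columns of $Z'$ orthogonal to $e$ are fresh, and independent of $S$.

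With $Q=Q^+\cap u^\perp$, we have
$$\begin{aligned}
\tilde SP_{Q^+}\tilde S^\top&=SP_QS^\top+(\tilde Su)(\tilde Su)^\top,\\
\tilde SP_{(Q^+)^\perp}\tilde S^\top+Z'Z'^\top&=SP_{Q^\perp}S^\top+Z'(I-ee^\top)Z'^\top .
\end{aligned}$$
So (17) now has the form (16), except for the law of $Q$. Given $(\omega,\Theta,S)$, Proposition 2 compares that law with the uniform one. By (3), the average error, including the event $\dim F>a/2$, is $O(\sqrt\varepsilon)$.

*Step 4: Comparing the two choices of $\bar Z$.* Condition on $(\omega,V,Q^+)$. Apart from its fresh Wishart term, (17) is then a fixed function of $\bar Z$. The vector $u$ is uniform on the unit sphere of $\mathcal U$ and independent of $V'$.

The conditional density of $V'$ is proportional to the density of $\Theta$ given $\omega$, evaluated at $(V+V')/\sqrt2$. Its score is therefore $g/\sqrt2$. By the chain rule, its relative entropy is on average at most $\mathbb E\,\mathrm{KL}(\Theta\mid\omega)$.

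By (3) and Markov's inequality, the hypotheses of Proposition 4 for $\eta=0.01$ hold with probability at least $0.99$, once $c_1$ is small enough. Decrease $c_1$ further so that the error in Step 3 is at most $0.01$. The four errors sum to at most $0.04$. ∎

*Proof of Theorem 1:* Put $\rho^2=128K\kappa$, and choose $\kappa_0$ so that $\rho\le1/20$. Consider a valid protocol of cost $m$.

By Proposition 1, it outputs $2a$ with probability at least $0.66$ in model $(a,a)$, and at most $0.35$ in model $(a+1,a+1)$. Some fixing of its randomness preserves this difference. For that deterministic protocol, the distance on the left of (2) is at least $0.31$.

If $\rho^2m\le c_1R^2$, then Proposition 5 and (2) bound the same distance by $\sqrt{0.08}<0.29$. Hence $m>c_1R^2/\rho^2\gtrsim r^2/\kappa$. ∎

## APPENDIX F
## PROOF OF THEOREM 2: A SIGN-QUANTIZED PROTOCOL

*Proof:* We may assume identity marginals. Otherwise each site whitens with a sample covariance computed from separate snapshots, adds independent standard Gaussian noise, and divides by $\sqrt2$. This halves the canonical correlations. As the number of whitening snapshots grows, the law of the finitely many snapshots used below approaches one with identity marginals, in total variation and uniformly in the parameters.

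Let $U_x,U_y$ be orthonormal bases for the ranges of $\mathbf C,\mathbf C^\top$. Put $r'=\min(\operatorname{rank}\mathbf C,r)$. When $r'=0$, only the upper bound on the count in the last step is needed. Let
$$k=\min(q,K_1r),\qquad N=\lceil K_2^2\sqrt{pq}/\kappa^2\rceil,$$
where $K_1$ and then $K_2$ are large absolute integers.

*One message.* Suppose that the second site holds a $q\times k$ matrix $B$ with orthonormal columns $b_j$. For each $j$, it sends the signs of $b_j^\top y$ on $N$ new snapshots. The first site forms the matrix $W$ with columns
$$w_j=N^{-1/2}\sum\operatorname{sign}(b_j^\top y)\,x .$$
Then $W=\mathbf CB\Lambda+E$, where $\Lambda$ is diagonal. Each diagonal entry of $\Lambda$ is at least $\sqrt N/2$, except with probability $e^{-\Omega(N)}$. Given $\Lambda$, the columns of $E$ are independent centered Gaussians with covariances $I-\mathbf Cb_jb_j^\top\mathbf C^\top$. In particular, the component $W_\perp$ of $W$ orthogonal to $U_x$ is standard Gaussian.

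Suppose that $\sigma_{r'}(U_y^\top B)\ge\beta$ and $\sqrt N\kappa\beta\ge16\sqrt k$. Project onto the leading $r'$ left singular vectors of $\mathbf CB\Lambda$. The projected noise has expected norm at most $2\sqrt k$, so Gaussian concentration gives
$$\sigma_{r'}(U_x^\top W)\ge s:=\sqrt N\kappa\beta/4,\tag{18}$$
except with probability $e^{-N\kappa^2\beta^2/128}$. Also $\|W_\perp\|\le10\sqrt p$, except with probability $2e^{-32p}$. An orthonormal basis $A$ of the range of $W$ then satisfies
$$\sigma_{r'}(U_x^\top A)\ge\frac{s}{\sqrt{s^2+100p}}\ge\min\Big(\frac12,\ \frac{K_2}{80}\Big(\frac qp\Big)^{1/4}\beta\Big).$$

*Iteration.* The first site replies in the same way using $A$, and the second site updates $B$. The last bound holds with $p,q$ interchanged. For large $K_2$, one round trip therefore replaces $\beta$ by $\min(1/2,2\beta)$.

If $k=q$, take $B=I$ and skip the iteration. Otherwise start from a uniform $B$. By (G4), we may take $\beta=\sqrt{k/q}/6$ with probability at least $0.99$. After $O(\log(2q/r))$ round trips, $\beta=1/2$.

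In round $t$ before this point, the quantity $\sqrt N\kappa\beta$ in (18) is $\gtrsim K_22^t\sqrt k$ in both directions. The failure probabilities in (18) are thus summable. All failures together have probability at most $0.1$ for large $K_2$.

*Counting.* The second site sends one more message. We have
$$W^\top W=(U_x^\top W)^\top(U_x^\top W)+W_\perp^\top W_\perp.$$
By (G4), $\|W_\perp^\top W_\perp-pI\|\le35\sqrt{pq}$ with probability at least $0.99$. The first term has rank at most $\operatorname{rank}\mathbf C$. By (18) with $\beta=1/2$, its $r'$-th eigenvalue exceeds $70\sqrt{pq}$, again with probability at least $0.99$.

The number of eigenvalues of $W^\top W$ above $p+35\sqrt{pq}$ therefore lies between $r'$ and $\operatorname{rank}\mathbf C$. The first site announces the minimum of this number and $r$, which is $r'$. Each message has $kN$ bits, and the stated cost follows. ∎

## APPENDIX G
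## PROOF OF COROLLARY 2: EIGENVALUE COUNTING

*Proof:* For the upper bound, the first site sends the nearest point to $M_1$ in a $\kappa_0/8$-net of the operator-norm ball of radius $2$. A volume bound gives a net of size $e^{O(n^2)}$. The resulting error does not close the gap.

For the lower bound, take $d=\lfloor c_2\kappa_0^2n\rfloor$, with $c_2$ a small absolute constant. Consider the CCA problem with $p=q=r=d$, threshold $\kappa_0$ and identity marginals. Set $M_1=XX^\top/n$ and $M_2=YY^\top/n$.

The nonzero eigenvalues of $M_1+M_2$ are those of the sample covariance of $(x,y)$. The population eigenvalues are $1\pm k_i$, where $k_i$ are the canonical correlations. By (G4), with probability at least $0.99$ the two covariance matrices differ by at most $\kappa_0/8$ in operator norm.

On this event the hypotheses of the corollary hold, and the required count equals $\operatorname{rank}\mathbf C$. After a constant number of repetitions, Theorem 1 gives a cost of $\Omega(d^2)=\Omega(n^2)$. ∎

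## REFERENCES

[1] H. Hotelling, "Relations between two sets of variates," *Biometrika*, vol. 28, 1936.

[2] Y. Fujikoshi and L. G. Veitch, "Estimation of dimensionality in canonical correlation analysis," *Biometrika*, vol. 66, 1979.

[3] Z. Bao, J. Hu, G. Pan, and W. Zhou, "Canonical correlation coefficients of high-dimensional Gaussian vectors: Finite rank case," *Ann. Statist.*, vol. 47, 2019.

[4] A.-K. Seghouane and N. Shokouhi, "Estimating the number of significant canonical coordinates," *IEEE Access*, vol. 7, 2019.

[5] A. Bertrand and M. Moonen, "Distributed canonical correlation analysis in wireless sensor networks with application to distributed blind source separation," *IEEE Trans. Signal Process.*, vol. 63, 2015.

[6] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Communication complexity of estimating correlations," in *Proc. STOC*, 2019.

[7] K. R. Sahasranand and H. Tyagi, "Communication complexity of distributed high dimensional correlation testing," arXiv:2005.10571, 2020.

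[8] R. Raz, "Exponential separation of quantum and classical communication complexity," in *Proc. STOC*, 1999.

[9] B. Klartag and O. Regev, "Quantum one-way communication is exponentially stronger than classical communication," arXiv:1009.3640, 2010.

[10] C. Wang, "Tight bounds on the randomized communication complexity of vector-in-subspace," arXiv:2610.30052, 2026.

[11] M. R. Rahmani, M. H. Yassaee, M. A. Maddah-Ali, and M. R. Aref, "Fundamental limits of distributed covariance matrix estimation under communication constraints," in *Proc. ICML*, 2024.

[12] J. I. Chu and G. Schnitger, "The communication complexity of several problems in matrix computation," *J. Complexity*, vol. 7, 1991.

[13] X. Sun and C. Wang, "Randomized communication complexity for linear algebra problems over finite fields," in *Proc. STACS*, 2012.

[14] A. A. Sherstov and A. A. Storozhenko, "The communication complexity of approximating matrix rank," in *Proc. FOCS*, 2024.

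[15] R. A. Meyer, C. Musco, C. Musco, and D. P. Woodruff, "Hutch++: Optimal stochastic trace estimation," in *Proc. SOSA*, 2021.

[16] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *J. Comput. Syst. Sci.*, vol. 68, 2004.

[17] U. Girish, M. Sinha, A. Tal, and K. Wu, "Fourier growth of communication protocols for XOR functions," arXiv:2307.13926, 2023.

[18] T. Austin, "Multi-variate correlation and mixtures of product measures," *Kybernetika*, vol. 56, 2020.

[19] B. G. Lindsay, "The geometry of mixture likelihoods: A general theory," *Ann. Statist.*, vol. 11, 1983.

[20] M. Hardt and E. Price, "The noisy power method: A meta algorithm with applications," in *Proc. NIPS*, 2014.

[21] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[22] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1. North-Holland, 2001.

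[23] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*. Wiley, 1982.
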